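# Ill-conditioning of the plane-wave Dyson equation for gapped PBE ground states with vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative solvers for linear response in density functional theory rely on the dielectric operator $\mathcal E$ being safely invertible. We ask whether this remains so when the cell is fixed and the plane-wave cut-off $E_{\rm cut}$ tends to infinity. We consider spin-paired PBE ground states in a smooth local potential, with exact integration and a uniform gap above the retained bands. We assume that the limiting densities contain vacuum. This holds, for instance, if they drop from $5\cdot10^{-7}$ to $10^{-7}$ atomic units within 15 bohr. We prove that the smallest eigenvalue of $\mathcal E$ is then at most $CE_{\rm cut}^{-1/2}$, and that a rigid displacement of the atoms detects this degeneration. Under the same hypotheses the error in the ground-state energy is at least $cE_{\rm cut}^{-1/2}$, even for analytic potentials. We verify all hypotheses for two electrons in a sufficiently deep well. The results are asymptotic, and the constants are not explicit.

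**Key words.** Density-functional perturbation theory, Dyson equation, dielectric operator, generalised gradient approximation, plane-wave discretisation

**MSC codes.** 65F35, 65N35, 49J45, 81V55

## 1. Introduction

Phonons, polarisabilities and many other material properties are derivatives of the Kohn–Sham ground state. They are computed from the density response $\delta\rho$ to a perturbing potential $\delta V_0$ [3], which solves the Dyson equation

$$\mathcal E\,\delta\rho=\chi_0\,\delta V_0,\qquad \mathcal E=1-\chi_0K. \tag{1.1}$$

Here $\chi_0$ is the independent-particle susceptibility and $K$ is the Hartree-exchange-correlation kernel.

Herbst and Sun [13] solve (1.1) by inexact GMRES [17]. Their tolerances for the inner Sternheimer equations contain two factors that depend on $K$. One is the smallest singular value of the Hessenberg matrix, which stands in for that of $\mathcal E$. The other is the norm $\|Kv\|$ on Krylov vectors. To study how the tolerances behave as the cell grows, they neglect the exchange-correlation part of $K$. Their experiments displace atoms and use the gradient-corrected PBE functional [15].

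This suggests a question about the other limit, the one in which a plane-wave calculation is declared converged. *For a fixed cell, does the Dyson equation remain well conditioned as $E_{\rm cut}\to\infty$?* Without exchange and correlation, every eigenvalue of $\mathcal E$ is at least one. For a gradient-corrected functional, however, $K$ is a second-order differential operator, and at short wavelengths it is as strong as $\chi_0^{-1}$.

Our main result (Theorem 3.7) is a negative answer for PBE in the presence of vacuum. It concerns global minimisers of the discrete spin-paired problem, with a smooth local potential, exact integration and a fixed number of bands, with or without smearing. We assume a uniform gap above these bands and an explicit vacuum condition on the limiting densities. Then, for large cut-offs,

$$0\le\lambda_{\min}(\mathcal E)\le CE_{\rm cut}^{-1/2},\qquad \text{energy error}\ \ge\ cE_{\rm cut}^{-1/2}.$$

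The Sternheimer operators stay uniformly positive, so the first effect is due to self-consistency alone. Kerker preconditioning does not remove it (Corollary 3.8). The materials tested in [13] are bulk solids, and our theorem makes no claim about them.

Known causes of ill-conditioning in $\mathcal E$ include charge sloshing in large metals [12] and proximity to a magnetic transition [2]. Neither is driven by the cut-off. Garhammer et al. [9] studied numerically the Sternheimer response of a gradient-corrected functional with an unusual potential. For local functionals, Cancès, Chakir and Maday [4] proved, under a coercivity assumption, convergence rates that improve with the smoothness of the potential. Cancès, Kemlin and Levitt [5] obtained exponential rates for linear and cubic equations with analytic potentials, and indicated an extension to Kohn–Sham models. Our energy bound rules out such rates for PBE under the hypotheses above. We know of no earlier bound of either of the two kinds displayed.

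The closest mathematical work on gradient corrections is that of Anantharaman and Cancès [1]. Their two-electron existence theorem assumes convexity in the density gradient, and our starting point is that PBE violates this condition at low density. Several of our tools are classical: the oscillating test functions behind Legendre's condition [6], De Giorgi's argument that a Sobolev function cannot skip an interval of values [7], and the use of derivatives of a solution in its second variation [8]. Slow convergence caused by non-convexity is familiar from finite element computations of microstructure [14].

Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 gives an example satisfying its hypotheses. The appendices contain the proofs of two technical lemmas.

## 2. Mathematical framework

### 2.1. Kohn–Sham ground states with the PBE functional

We use atomic units and identify the cell $\Omega$ with the torus $\mathbb R^3/\mathbb L$. All functions are real. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and $\|\cdot\|=\|\cdot\|_2$.

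Fix $V_{\rm ext}\in C^\infty(\Omega)$, the electron number $N$ and the number of bands $J=N_{\rm occ}$. Either the temperature is $T=0$ and $N=2J$, or $T>0$ and $0<N<2J$. For orthonormal orbitals $\phi_1,\dots,\phi_J$ and occupations $f_n\in[0,2]$ with sum $N$, put

$$\Psi=(\sqrt{f_n}\,\phi_n)_{n\le J},\qquad \rho=|\Psi|^2 .$$

The free energy is

$$\mathcal F=\int_\Omega\Big(\tfrac12|\nabla\Psi|^2+V_{\rm ext}\rho+\tfrac12V^{\rm H}_\rho\rho+e(\rho,\nabla\rho)\Big)+T\sum_n\Big(f_n\log\tfrac{f_n}2+(2-f_n)\log\big(1-\tfrac{f_n}2\big)\Big),$$

where $V^{\rm H}_\rho$ is the zero-mean periodic Hartree potential.

The function $e(\rho,p)$ is the PBE energy density [15], with the correlation energy of [16]. Let $r=(3/(4\pi\rho))^{1/3}$ be the Wigner–Seitz radius, $k_F=(3\pi^2\rho)^{1/3}$, and

$$\varepsilon_{\rm x}=-\frac{3k_F}{4\pi},\qquad \varepsilon_{\rm c}=-2A(1+0.21370\,r)\log\Big(1+\frac1{2AB(r)}\Big),$$

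$$A=0.031091,\qquad B(r)=7.5957\,r^{1/2}+3.5876\,r+1.6382\,r^{3/2}+0.49294\,r^2 .$$

With $\kappa=0.804$, $\mu=0.21951$ and $\gamma=(1-\log2)/\pi^2$, define

$$u=\frac{\mu|p|^2}{(2k_F\rho)^2},\quad z=\frac{|\varepsilon_{\rm c}|}{\gamma},\quad b=\exp(z)-1,\quad y=\frac{|\varepsilon_{\rm x}|\,u}{\gamma b},\quad q(y)=\frac{y+y^2}{1+y+y^2}.$$

The quantity $y$ is the $At^2$ of [15]. In these variables

$$e(\rho,p)=\rho\Big[\varepsilon_{\rm x}\Big(1+\frac u{1+u/\kappa}\Big)+\varepsilon_{\rm c}+\gamma\log\big(1+b\,q(y)\big)\Big]. \tag{2.1}$$

We set $e$ and its derivatives $e_\rho,e_p$ to zero at $\rho=0$. The Kohn–Sham Hamiltonian is defined on $H^1(\Omega)$ by

$$\langle v,Hv'\rangle=\int_\Omega\tfrac12\nabla v\cdot\nabla v'+(V_{\rm ext}+V_\rho^{\rm H}+e_\rho)\,vv'+e_p\cdot\nabla(vv'). \tag{2.2}$$

### 2.2. Plane-wave discretisation

Put $G=\sqrt{2E_{\rm cut}}$. Let $X_G$ be the trigonometric polynomials with wave vectors $|k|\le G$, and $P_G$ the orthogonal projector onto them. A *ground state* is a global minimiser of $\mathcal F$ with orbitals in $X_G$, all integrals being exact. Let $I_G$ be its free energy, let $I_\infty$ be the infimum over $H^1$ orbitals, and put

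$$\eta_G=I_G-I_\infty .$$

We do not need $I_\infty$ to be attained. As usual, the orbitals are chosen so that $P_GH\phi_n=\epsilon_n\phi_n$ with $\epsilon_1\le\dots\le\epsilon_J$. For $T>0$ the occupations follow the Fermi–Dirac law.

We consider ground states along a sequence $G\to\infty$, and usually omit the index $G$. The positive constants $c,C$ do not depend on $G$.

**Assumption 2.1 (gap).** There is $g>0$ such that, for every $G$ in the sequence, the $(J+1)$-st eigenvalue of the operator (2.2) is at least $\epsilon_J+g$.

By the min-max principle the $\phi_n$ are then the lowest eigenfunctions of $H$ in $X_G$, and the Sternheimer operators are bounded below by $g$.

We say that a positive continuous density *contains vacuum* if $\max(r,80)$, viewed as a periodic function on $\mathbb R^3$, is not 3-Lipschitz.

**Assumption 2.2 (vacuum).** Every uniform limit of a subsequence of the densities contains vacuum.

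Lemma 3.2 shows that such limits exist and are positive. The densities $5\cdot10^{-7}$ and $10^{-7}$ have $r<80$ and $r>133$, respectively. A density therefore contains vacuum if it takes these two values at points no more than 15 bohr apart.

### 2.3. The Dyson equation

Complete the orbitals to an eigenbasis $(\epsilon_m,\phi_m)$ of $H$ in $X_G$, with $f_m=0$ for $m>J$. Put

$$L_{mn}=\frac{f_n-f_m}{\epsilon_m-\epsilon_n}\ge0 .$$

For equal eigenvalues this means minus the derivative of the occupation function if $T>0$ and $m,n\le J$, and zero otherwise. Then

$$\chi_0U=-\sum_{m,n}L_{mn}\,\langle\phi_m,(U-\delta\epsilon_F)\phi_n\rangle\,\phi_m\phi_n, \tag{2.3}$$

where the constant $\delta\epsilon_F$ makes $\chi_0U$ integrate to zero. This is the operator applied in [13] through a sum over occupied states and $J$ Sternheimer equations. The operator $M=-\chi_0$ is symmetric and nonnegative, annihilates constants, and has its range in $X_{2G}$.

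If $\rho>0$, the kernel $K$ is the symmetric operator on $X_{2G}$ with

$$\langle\sigma,K\sigma\rangle=\int_\Omega\sigma V^{\rm H}_\sigma+e_{\rho\rho}\sigma^2+2\sigma\, e_{\rho p}\cdot\nabla\sigma+\nabla\sigma\cdot e_{pp}\nabla\sigma . \tag{2.4}$$

The operator $\mathcal E=1+MK$ on $X_{2G}$ has the same eigenvalues as

$$\mathcal E_s=1+M^{1/2}KM^{1/2}.$$

They are real, and one of them equals 1. A larger basis for the densities only adds copies of this eigenvalue.

## 3. The dielectric operator at large cut-offs

### 3.1. Why the gradient correction cannot be neglected

Let $a=\sqrt\rho$. Since $|\nabla\Psi|^2=|\nabla a|^2+a^2|\nabla(\Psi/a)|^2$, the part of the energy density that depends on $\xi=\nabla a$ is

$$W(a,\xi)=\tfrac12|\xi|^2+e(a^2,2a\xi),\qquad W_{\xi\xi}=1+4\rho\,e_{pp}.$$

**Lemma 3.1.** The function (2.1) has the following properties.

(a) $|e|\le C\rho^{4/3}$, $|e_\rho|\le C\rho^{1/3}$ and $|e_p|\le C$. For $\rho$ in a compact subset of $(0,\infty)$, the second derivatives of $e$ are bounded uniformly in $p$.

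(b) If $r\ge80$ and $y=1$, then $\xi\cdot W_{\xi\xi}\,\xi<0$.

(c) If $r\ge80$, then $W(a,\xi)\ge W(a,0)+|\xi|^2/40$.

(d) At a point where a density has $r\ge80$ and $y\le1.1$, we have $|\nabla r|\le3$.

The proof is in Appendix A. Part (b) is the failure of the convexity condition of [1].

The following heuristic picture guides the proofs. At a large wave vector $k$ with direction $\hat k$, the operator $\chi_0$ acts as $-4\rho/|k|^2$. Thus $\mathcal E$ acts as $\hat k\cdot W_{\xi\xi}\hat k$. A ground state has no negative eigenvalue, so at low density it must nearly avoid the value $y=1$. Yet $y$ vanishes at the minimum of the density and exceeds 1 in the decaying tail. The passage takes place in a thin layer, and sliding this layer costs very little.

### 3.2. Theoretical analysis

By Lemma 3.1(a), $\mathcal F$ is Lipschitz in $\Psi$ on bounded subsets of $H^1$. Its directional derivative along $v$ is $2\sum_n\langle v_n,H\Psi_n\rangle$. The Sobolev inequality gives

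$$\Big|\int_\Omega e(\rho,\nabla\rho)\Big|\le C\|\Psi\|_{H^1}.$$

Hence $I_\infty$ is finite, the ground states are bounded in $H^1$, and $\eta_G\to0$. The next lemma, proved in Appendix B, provides the further compactness that we need.

**Lemma 3.2.** Under Assumption 2.1 the following hold for large $G$.

(a) The eigenvalues $\epsilon_1,\dots,\epsilon_J$ are bounded, the functions $\Psi$ are relatively compact in $C^0$, and $c\le\rho\le C$. Moreover,

$$\big|\langle v,Hv\rangle-\tfrac12\|\nabla v\|^2\big|\le C\|v\|\,\|v\|_{H^1}. \tag{3.1}$$

(b) $\|\nabla\Psi\|_\infty=o(G)$. Also, $\nabla\Psi$ is the sum of a term bounded in $L^8$ and a term tending to zero in $L^2$.

(c) Along any subsequence with $G\eta_G\to0$, every measurable set $Y$ satisfies

$$\int_Y|\nabla^2\Psi|\le CG|Y|+C\big(1+G\sqrt{\eta_G}\big)|Y|^{1/2}.$$

In particular, the Dyson equation is defined for large $G$. We assume the gap condition for the rest of this section.

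The next lemma links $\mathcal E$ to the regularity of the density. It uses the translation invariance of $X_G$, which also underlies the acoustic sum rule [3]. Let $V$ be the total potential in $H$, which is smooth because $\rho>0$. For $j=1,2,3$ put

$$\tau_j=M^{1/2}\partial_jV .$$

**Lemma 3.3.** We have $\mathcal E_s\ge0$. The density $\partial_j\rho=-M^{1/2}\tau_j$ solves (1.1) with $\delta V_0=\partial_jV_{\rm ext}$, and

$$\langle\tau_j,\mathcal E_s\tau_j\rangle=\int_\Omega\rho\,\partial_j^2V_{\rm ext},\qquad \sum_j\|\tau_j\|^2\ge c\|\rho\|_{H^2}^2-C. \tag{3.2}$$

*Proof.* For a potential $U$, fill the lowest $J$ eigenfunctions of $H+tU$ in $X_G$ with their equilibrium occupations. By the gap, the resulting density $\rho_t$ is smooth in $t$, and $\dot\rho_0=-MU$. This state minimises the non-interacting free energy of $H+tU$. Its non-interacting free energy with respect to $H$ therefore has derivative $-t\langle U,\dot\rho_t\rangle$. It follows that

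$$0\le\frac{d^2\mathcal F}{dt^2}\Big|_{t=0}=\langle U,MU\rangle+\langle MU,KMU\rangle .$$

So $\mathcal E_s\ge0$ on the range of $M$. On the kernel of $M$ it is the identity.

Let $D_{mn}=\langle\phi_m,\partial_j\phi_n\rangle=-D_{nm}$. Since $\partial_j$ preserves $X_G$ and $[\partial_j,H]=\partial_jV$,

$$\langle\phi_m,(\partial_jV)\phi_n\rangle=(\epsilon_n-\epsilon_m)D_{mn}.$$

The diagonal entries vanish, so we may take $\delta\epsilon_F=0$ in (2.3). This gives

$$\chi_0\partial_jV=\sum_{m,n}(f_n-f_m)D_{mn}\phi_m\phi_n=\partial_j\rho .$$

By the chain rule, $P_{2G}\partial_jV=P_{2G}\partial_jV_{\rm ext}+K\partial_j\rho$. Hence $\partial_j\rho$ solves the stated Dyson equation, and

$$\langle\tau_j,\mathcal E_s\tau_j\rangle=-\langle\partial_jV,\partial_j\rho\rangle+\langle K\partial_j\rho,\partial_j\rho\rangle=-\langle\partial_jV_{\rm ext},\partial_j\rho\rangle .$$

Integration by parts gives the identity in (3.2). Finally,

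$$\|\tau_j\|^2=\sum_{m,n}(f_n-f_m)(\epsilon_m-\epsilon_n)D_{mn}^2=2\sum_nf_n\langle\partial_j\phi_n,(H-\epsilon_n)\partial_j\phi_n\rangle .$$

By (3.1), the sum over $j$ is at least $\frac12\|\Psi\|_{H^2}^2-C$. The Gagliardo–Nirenberg inequality gives $\|\rho\|_{H^2}\le C\|\Psi\|_\infty\|\Psi\|_{H^2}$, which completes the proof. ∎

It remains to bound $\|\rho\|_{H^2}$ from below. We first compare the ground state with states in which $a$ is replaced by $a+h$.

**Lemma 3.4.** There is $h_0>0$ such that, for large $G$, every Lipschitz function $h$ with $|h|\le h_0$ and $|\nabla h|\le1+|\nabla a|$ satisfies

$$\int_\Omega\big[W(a,\nabla a)-W(a,\nabla a+\nabla h)\big]\le\eta_G+C\int_\Omega|h|\big(1+|\nabla\Psi|^2\big). \tag{3.3}$$

*Proof.* Keep the occupations and multiply each orbital by $1+h/a$. The new orbitals are bounded in $H^1$, and their Gram matrix is $1+O(\|h\|_1)$. For small $h_0$, orthonormalising them changes $\mathcal F$ by $O(\|h\|_1)$ and gives a value at least $I_\infty$.

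The multiplication replaces $a$ by $a+h$ and leaves $\Psi/a$ unchanged. It therefore changes $\mathcal F$ by

$$\int_\Omega\big[W(a+h,\nabla a+\nabla h)-W(a,\nabla a)\big]+O\Big(\int_\Omega|h|(1+|\nabla\Psi|^2)\Big).$$

Lemma 3.1(a) gives $|W_a|\le C(1+|\xi|)$. So the first argument $a+h$ may be replaced by $a$, at the cost of an error of the same form. ∎

Choose $r_+>80$ such that $r\le r_+$ for all large $G$. For $\delta\in(0,0.1]$, consider the compact set

$$\mathcal B=\{(\rho,p):\ 80\le r\le r_+,\ 1\le y\le1+\delta\}.$$

By Lemma 3.1(b) we can fix $\delta$ so small that

$$\partial_t^2W(a,t\xi)\le-c\qquad\text{for }(a^2,2a\xi)\in\mathcal B\text{ and }|t-1|\le\delta. \tag{3.4}$$

The *transition layer* of the ground state is the open set

$$Y_G=\{x\in\Omega:\ r(x)>80,\ 1<y(x)<1+\delta\}.$$

**Lemma 3.5.** For large $G$,

$$|Y_G|\le C\eta_G\qquad\text{and}\qquad|Y_G|\le CG^{-2}\|\rho\|_{H^2}^2 .$$

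*Proof.* For the first bound, fix $G$ and $\zeta\in C_c^\infty(Y_G;[0,1])$. Apply (3.3) to $h=\delta\zeta\sin(\ell a)/\ell$, with $\ell\to\infty$. Then

$$\nabla a+\nabla h=\big(1+\delta\zeta\cos(\ell a)\big)\nabla a+O(1/\ell).$$

By (3.4), the integrand on the left of (3.3) is at least

$$c\,\zeta^2\cos^2(\ell a)-\delta\zeta\cos(\ell a)\,\nabla a\cdot W_\xi(a,\nabla a)-O(1/\ell).$$

Since $\nabla a\ne0$ on $Y_G$, the functions $\cos(\ell a)$ and $\cos^2(\ell a)$ converge weakly there to $0$ and $1/2$. Hence $c\|\zeta\|^2\le\eta_G$. Letting $\zeta$ increase to the indicator of $Y_G$ gives the first bound.

For the second bound we use oscillations that lie in the discrete space. Let $v=(v_n)\in X_G^J$ have components orthogonal to $\phi_1,\dots,\phi_J$, and put $\sigma=2\Psi\cdot v$. Orthonormalise the orbitals $\phi_n+tv_n/\sqrt{f_n}$ and differentiate $\mathcal F$ twice at $t=0$. Minimality gives

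$$2\sum_n\langle v_n,(H-\epsilon_n)v_n\rangle+\langle\sigma,K\sigma\rangle\ge0. \tag{3.5}$$

By (3.4) and compactness, there are finitely many functions $\chi\in C_c^\infty((0,\infty)\times\mathbb R^3)$ whose squares sum to at least 1 on $\mathcal B$, with the following property. For each of them there is a nonempty open set of directions $\hat k$ such that

$$1+4\rho\,\hat k\cdot e_{pp}\hat k\le-c\qquad\text{on }\operatorname{supp}\chi .$$

Fix one such $\chi$ and put

$$\zeta=\chi(\rho,\nabla\rho),\qquad\alpha=\|\rho\|_{H^2}/G\ge c/G .$$

It suffices to show that $\|\zeta\|\le C\alpha$.

For large $G$, choose a reciprocal lattice vector $k$ with $G/4\le|k|\le G/2$ whose direction $\hat k$ lies in the above set. Define

$$v^0=|k|^{-1}\sin(k\cdot x)\,P_{G/2}(\zeta\Psi)\in X_G^J .$$

Obtain $v$ by projecting the occupied orbitals out of each component. Then $\|v\|$ and $\|v-v^0\|_{H^1}$ are at most $C\|\zeta\|/G\le C\alpha$. Moreover $\|\zeta\Psi\|_{H^1}\le CG\alpha$, and so $\|(1-P_{G/2})(\zeta\Psi)\|\le C\alpha$.

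With remainders measured in $L^2$, we obtain $\sigma=O(\alpha)$ and

$$\nabla v=\hat k\cos(k\cdot x)\,\zeta\Psi+O(\alpha),\qquad\nabla\sigma=2\hat k\cos(k\cdot x)\,\zeta\rho+O(\alpha)+o(1)\|\zeta\| .$$

The last remainder is $2v\cdot\nabla\Psi$, estimated by Lemma 3.2(b). Insert these expressions into (3.5), and use (3.1), (2.4) and Lemma 3.1(a). The result is

$$0\le\int_\Omega\zeta^2\cos^2(k\cdot x)\,\rho\,\big(1+4\rho\,\hat k\cdot e_{pp}\hat k\big)+C\alpha\|\zeta\|+C\alpha^2+o(1)\|\zeta\|^2 .$$

The same holds with sine and cosine interchanged. Adding the two inequalities gives $c\|\zeta\|^2\le C\alpha\|\zeta\|+C\alpha^2$ for large $G$, as required. ∎

The layer is thus thin. The next lemma shows that it cannot be avoided. The delicate point is that the limit might have a conical minimum, with no region of small gradient around it.

**Lemma 3.6.** Suppose that the densities converge uniformly to a density $\rho_\infty$ that contains vacuum. Then, for large $G$,

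$$\int_{Y_G}|\nabla^2\rho|\ge c .$$

*Proof.* By the definition of vacuum there is a segment $[x,x']$ on which $r_\infty>80$ and for which

$$|r_\infty(x)-r_\infty(x')|>3|x-x'| .$$

Let $U\subset\Omega$ be the component of $\{r_\infty>80\}$ containing it. The function $a_\infty=\sqrt{\rho_\infty}$ attains its minimum $a_*$ over $\overline U$ inside $U$. For $t_0>a_*$ close to $a_*$, the set $U\cap\{a_\infty\le t_0\}$ is compact.

Choose a connected open set $\mathcal D\Subset U$, with smooth or empty boundary, that contains this compact set and the segment. For large $G$ we have $r>80$ on $\mathcal D$.

*Step 1: the measure of $\mathcal D\cap\{y\ge1+\delta\}$ is bounded below.* Suppose that it tends to zero along a subsequence. By Lemma 3.1(d), $|\nabla r|\le3$ on $\mathcal D$ outside sets of vanishing measure. Since $\nabla r$ is bounded in $L^2$, the weak limit satisfies $|\nabla r_\infty|\le3$ almost everywhere in $\mathcal D$. This contradicts the choice of the segment.

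*Step 2: the measure of $\mathcal D\cap\{y\le1\}$ is bounded below.* Suppose that it tends to zero along a subsequence. We fill in the minimum of the density. For $t\in(a_*,t_0)$ put

$$h=(t-a)_+\mathbf 1_{\mathcal D},\qquad\mathcal O=\{h>0\}.$$

If $t$ is close to $a_*$ and $G$ is large, then $h$ vanishes near $\partial\mathcal D$ and is admissible in Lemma 3.4. On $\mathcal O$ we have $\nabla a+\nabla h=0$. So (3.3) and Lemma 3.1(c) give

$$\tfrac1{40}\|\nabla h\|^2\le\eta_G+C\int_\Omega h(1+|\nabla\Psi|^2).$$

On $\mathcal O\cap\{y>1\}$ we have $|\nabla h|\ge c$. The rest of $\mathcal O$ has vanishing measure, and $|\nabla h|\le C$ there. Therefore

$$|\mathcal O|+\|\nabla h\|_1\le C\int_\Omega h(1+|\nabla\Psi|^2)+o(1), \tag{3.6}$$

with $C$ independent of $t$. In particular, $|\mathcal O|\le C(t-a_*)+o(1)$.

When $|\mathcal O|\le|\Omega|/2$, the Sobolev inequality gives $\|h\|_{3/2}\le C\|\nabla h\|_1$. Estimate the right side of (3.6) by Lemma 3.2(b) and Hölder's inequality, with $\frac23+\frac14+\frac1{12}=1$. This yields

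$$\|h\|_{3/2}\le C|\mathcal O|^{1/12}\|h\|_{3/2}+o(1).$$

For a fixed $t$ close enough to $a_*$, it follows that $\|h\|_{3/2}\to0$. But $h$ converges uniformly to the nonzero function $(t-a_\infty)_+\mathbf 1_{\mathcal D}$, a contradiction.

*Step 3: crossing the layer.* The function

$$\vartheta=\min\big(1,\,(y-1)_+/\delta\big)$$

equals 0 and 1 on subsets of $\mathcal D$ whose measures are bounded below. The Poincaré inequality in $W^{1,1}(\mathcal D)$ gives $\int_{\mathcal D}|\nabla\vartheta|\ge c$. Almost everywhere in $\mathcal D$,

$$|\nabla\vartheta|\le C\big(1+|\nabla^2\rho|\big)\mathbf 1_{Y_G}.$$

Since $|Y_G|\to0$ by Lemma 3.5, the claim follows. ∎

These lemmas combine to give the main result.

**Theorem 3.7.** In the setting of Section 2, consider PBE ground states along a sequence of cut-offs tending to infinity, and let Assumptions 2.1 and 2.2 hold. There are $c,C>0$ such that, for all sufficiently large cut-offs in the sequence, the density is positive and

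$$\text{(i)}\ \ 0\le\lambda_{\min}(\mathcal E)\le CE_{\rm cut}^{-1/2},\qquad\text{(ii)}\ \ \|\rho\|_{H^2}\ge cE_{\rm cut}^{1/4},\qquad\text{(iii)}\ \ I_G-I_\infty\ge cE_{\rm cut}^{-1/2}.$$

*Proof.* By Lemma 3.2(a), a sequence violating one of these bounds would have a subsequence that violates it and whose densities converge uniformly. We may therefore assume that Lemma 3.6 applies. Together with the second bound of Lemma 3.5, it gives

$$c\le|Y_G|^{1/2}\|\rho\|_{H^2}\le C\,\|\rho\|_{H^2}^2/G .$$

This proves (ii). By (3.2), some $j$ satisfies

$$\|\tau_j\|^2\ge cG,\qquad\langle\tau_j,\mathcal E_s\tau_j\rangle\le C. \tag{3.7}$$

The Rayleigh quotient of $\tau_j$, together with $\mathcal E_s\ge0$, gives (i).

If (iii) failed, then $G\eta_G\to0$ along a subsequence. We have $|\nabla^2\rho|\le C(|\nabla\Psi|^2+|\nabla^2\Psi|)$ and $|Y_G|\le C\eta_G$. Parts (b) and (c) of Lemma 3.2 then give

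$$\int_{Y_G}|\nabla^2\rho|\le o(1)+C\big(G\eta_G+\sqrt{\eta_G}\big)\longrightarrow0 .$$

This contradicts Lemma 3.6. ∎

### 3.3. Consequences for iterative solvers

The vector $\tau_j$ comes from a physical perturbation, the rigid displacement of all atoms. We measure responses in the norm $\|\sigma\|_*=\|M^{-1/2}\sigma\|$ on the range of $M$, in which $\mathcal E$ is self-adjoint.

**Corollary 3.8.** Under the hypotheses of Theorem 3.7, the following hold for large cut-offs. In (b) and (c), $\delta\rho=\partial_j\rho$ is the response to a displacement in a suitable coordinate direction, which may depend on the cut-off.

(a) Every invertible preconditioner $\mathcal T$ satisfies

$$\operatorname{cond}(\mathcal T\mathcal E)\ge cE_{\rm cut}^{1/2}/\operatorname{cond}(\mathcal T).$$

(b) We have $\|\delta\rho\|\le C$, but $\|K\delta\rho\|\ge cE_{\rm cut}^{1/2}$.

(c) Let $\pi$ be a polynomial of degree at most $m$, with $\pi(0)=1$ and $|\pi|\le1$ on $[0,\lambda_{\max}(\mathcal E)]$. If $\|\pi(\mathcal E)\delta\rho\|_*\le\frac12\|\delta\rho\|_*$, then $m\ge cE_{\rm cut}^{1/4}$.

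*Proof.* Since 1 is an eigenvalue of $\mathcal E$, we have $\operatorname{cond}(\mathcal E)\ge1/\lambda_{\min}(\mathcal E)$. This gives (a).

Take $j$ as in (3.7). The bound on $\|\partial_j\rho\|$ follows from Lemma 3.2(a) and the $H^1$ bound on $\Psi$. Then (b) follows from

$$\|\tau_j\|^2=-\langle\partial_jV_{\rm ext}+K\partial_j\rho,\ \partial_j\rho\rangle .$$

For (c), Markov's inequality gives $|\pi'|\le2m^2$ on $[0,\lambda_{\max}]$. Hence $|1-\pi(\lambda)|^2\le4m^2\lambda$ there. Using $\mathcal EM^{1/2}=M^{1/2}\mathcal E_s$, we obtain

$$\tfrac14\|\tau_j\|^2\le\|(1-\pi(\mathcal E_s))\tau_j\|^2\le4m^2\langle\tau_j,\mathcal E_s\tau_j\rangle .$$

Now apply (3.7). ∎

**Remark 3.9.** In a fixed cell the Kerker preconditioner has bounded condition number, so by (a) it cannot restore uniform conditioning. Part (b) shows that the kernel factor dropped in the practical strategies of [13, Section 3.4] is unbounded, already on the solution itself. The accuracy theorem of [13], which retains both factors, is unaffected.

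Part (c) covers convergent damped fixed-point iterations and Chebyshev acceleration. It does not cover GMRES, whose residual polynomials may be large between eigenvalues.

## 4. An example: two electrons in a deep well

Let $V_\circ\ge0$ be smooth on $\Omega$, with a single zero at which its Hessian is positive definite. An analytic example is

$$V_\circ(x)=\sum_{j=1}^3\big(1-\cos(b_j\cdot x)\big),$$

where $b_1,b_2,b_3$ is a basis of the reciprocal lattice.

**Proposition 4.1.** Let $N=2$, $T=0$ and $V_{\rm ext}=ZV_\circ$, in any fixed cell. If $Z$ is large enough, every sequence of ground states with $G\to\infty$ eventually satisfies Assumptions 2.1 and 2.2. Thus Theorem 3.7 holds for all large cut-offs.

*Proof.* By the harmonic approximation [11], the two lowest eigenvalues of $H_0=-\frac12\Delta+ZV_\circ$ are $(e_i+o(1))\sqrt Z$ as $Z\to\infty$, where $0<e_1<e_2$. For each $Z$, take $G$ so large that $\eta_G\le1$. In this proof the constants do not depend on $Z$.

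Hardy's inequality gives $\|V^{\rm H}_\rho\|_\infty\le C\|\phi_1\|_{H^1}$. The Hartree and exchange-correlation energies are therefore both $O(\|\phi_1\|_{H^1})$. Comparison with the ground state of $H_0$ yields

$$\langle\phi_1,H_0\phi_1\rangle\le(e_1+o(1))\sqrt Z,\qquad\|\phi_1\|_{H^1}\le CZ^{1/4}.$$

By Lemma 3.1(a), $\|e_\rho\|_3+\|e_p\|_\infty\le C$. Hence

$$|\langle v,(H-H_0)v\rangle|\le CZ^{1/4}\|v\|^2+C\|v\|\,\|v\|_{H^1}\le Z^{-1/4}\langle v,H_0v\rangle+CZ^{1/4}\|v\|^2 .$$

So $\epsilon_1\le(e_1+o(1))\sqrt Z$, while the second eigenvalue of $H$ is at least $(e_2-o(1))\sqrt Z$. This proves Assumption 2.1.

We also have $\int V_\circ\rho\le CZ^{-1/2}$. Every limiting density thus satisfies

$$\min\rho_\infty\le CZ^{-1/2},\qquad\max\rho_\infty\ge2/|\Omega| .$$

As $Z\to\infty$, the oscillation of $\max(r_\infty,80)$ tends to infinity while the cell stays fixed. This proves Assumption 2.2. ∎

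## 5. Conclusions

For PBE ground states satisfying our gap and vacuum assumptions, the Dyson equation becomes singular as the cut-off grows, and the energy converges no faster than $E_{\rm cut}^{-1/2}$. Both effects come from a thin low-density layer in which the density gradient crosses a non-convex region of the functional. Smoothness of the external potential does not prevent them.

The layer carries very little charge, and the effects may appear only far beyond the cut-offs used in practice. We have not tested them numerically. Nonlocal pseudopotentials, quadrature grids and the density thresholds used in software are outside our model.

We have not proved that the exponents are optimal. We have also not determined how many eigenvalues tend to zero, which matters for the iteration count of GMRES. The proofs suggest a remedy worth studying, namely to modify the functional at low density so that $W$ stays uniformly convex in the gradient.

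## Appendix A. Proof of Lemma 3.1

Put $\theta=\varepsilon_{\rm c}/\varepsilon_{\rm x}$. We use $x/(1+x)\le\log(1+x)\le x$ and $0.45816\le r|\varepsilon_{\rm x}|\le0.45817$. For the upper bound below, we keep only the terms in $r$ and $r^2$ of $B(r)$. This gives

$$\frac{0.4664\,r^2}{B(r)+16.1}\le\theta\le0.95,\qquad z=\frac{\theta|\varepsilon_{\rm x}|}\gamma\le\frac{14}r. \tag{A.1}$$

The lower bound for $\theta$ increases with $r$.

**(a)** The exchange term satisfies the bounds because $u/(1+u/\kappa)$ is bounded, as are its derivatives with respect to $\log u$ and $\sqrt u$.

The formula for $\varepsilon_{\rm c}$ gives $|\rho\,z'(\rho)|\le C\min(1,z)$, and $z\le C\rho^{1/3}$ by (A.1). Let $\ell=\log(1+bq)$. We have $0\le q\le1$ and

$$q'=\frac{1+2y}{(1+y+y^2)^2},\qquad yq'\le2q,\qquad\sqrt y\,q'\le C\sqrt q .$$

Hence $0\le\ell\le z$, $|\partial_z\ell|\le1$ and $|y\,\partial_y\ell|\le2z$. At fixed $p$,

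$$\rho\,\partial_\rho\log y=-\tfrac73-(1+1/b)\,\rho z',$$

which is bounded. The bounds on $e$ and $e_\rho$ follow. Furthermore,

$$|\rho\,\nabla_p\ell|=C\rho^{-1/6}\frac{\sqrt{by}\;q'}{1+bq}\le C\rho^{-1/6}\min(1,\sqrt b)\le C .$$

Finally, $e$ is a smooth function of $\rho>0$ and of $|p|^2/(1+|p|^2)\in[0,1]$, including the endpoints. This gives the bounds on the second derivatives.

**(b)** Put $\omega=2\pi k_F/(3\mu)$, so that $18.3/r\le\omega\le18.32/r$. Then $\frac12|\xi|^2=\rho|\varepsilon_{\rm x}|\,\omega u$ and $y=uz/(\theta b)$. By (2.1),

$$\frac{W(a,\xi)-W(a,0)}{\rho|\varepsilon_{\rm x}|}=\omega u-\frac u{1+u/\kappa}+\frac\theta z\log(1+bq). \tag{A.2}$$

Since $u$ is proportional to $|\xi|^2$, the sign of $\xi\cdot W_{\xi\xi}\xi$ is that of $\partial_u+2u\partial_u^2$ applied to (A.2). With $x=u/\kappa$, this expression equals

$$\omega+\frac{3x-1}{(1+x)^3}+\frac{q'+2yq''}{1+bq}-\frac{2by\,q'^2}{(1+bq)^2}.$$

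The second term is at most $1/4$. At $y=1$ we have $q=2/3$, $q'=1/3$ and $q''=-4/9$. For $r\ge80$, (A.1) gives $z\le0.175$ and $b\le0.2$. The expression is therefore at most

$$0.229+\frac14-\frac5{9+6b}<-0.01 .$$

**(c)** Put $\theta'=\theta(1-\exp(-z))/z$, so that $\theta'\ge\theta(1-7/r)$. Since $q\ge y/(1+y)$,

$$\frac\theta z\log(1+bq)\ge\frac\theta z\,\frac{by}{1+(1+b)y}=\frac u{1+u/\theta'} .$$

So (A.2) is at least $(\omega-\nu)u$, where

$$\nu=\sup_{u\ge0}\Big(\frac1{1+u/\kappa}-\frac1{1+u/\theta'}\Big)=\Big(\frac{\sqrt\kappa-\sqrt{\theta'}}{\sqrt\kappa+\sqrt{\theta'}}\Big)_+ .$$

Evaluating (A.1) at the left end of each range gives the following bounds.

| Range of $r$ | $\theta'\ge$ | $\nu\le$ | $\omega>$ |
|---|---|---|---|
| $[80,200]$ | 0.57 | 0.086 | 0.091 |
| $[200,550]$ | 0.71 | 0.0311 | 0.033 |
| $[550,\infty)$ | 0.807 | 0 | 0 |

In each case $\nu\le0.95\,\omega$, which proves (c).

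**(d)** For $r\ge80$ we have $b/z\le1.1$. If also $y\le1.1$, then $u=\theta by/z\le1.15$. Hence

$$|\nabla r|=\tfrac23k_Fr\sqrt{u/\mu}\le1.28\sqrt{1.15/\mu}<3 .\qquad∎$$

## Appendix B. Proof of Lemma 3.2

**Step 1: a priori bounds.** The potential $V_1=V_{\rm ext}+V^{\rm H}_\rho+e_\rho$ is bounded in $L^9$. Let $V_0$ be its mean, and put

$$F=e_p-\nabla\Delta^{-1}(V_1-V_0).$$

Then $V_0$ and $\|F\|_\infty$ are bounded, and

$$Hv=-\tfrac12\Delta v+V_0v-\operatorname{div}(Fv)+F\cdot\nabla v. \tag{B.1}$$

This proves (3.1). By Assumption 2.1 and the min-max principle, the $\epsilon_n$ with $n\le J$ are bounded. For $T>0$ the Fermi level is then bounded as well. In both cases $f_n\ge c$, and the $\phi_n$ are bounded in $H^1$.

Fix $n\le J$ and write $\phi=\phi_n$. With $\Lambda=1-\frac12\Delta$, define

$$w'=\Lambda^{-1}\operatorname{div}(F\phi),\qquad w''=\Lambda^{-1}\big((1+\epsilon_n-V_0)\phi-F\cdot\nabla\phi\big),$$

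and put $w=w'+w''$ and $d=\phi-w$. Then $(H-\epsilon_n)\phi=\Lambda d$, so $P_Gd=0$. Elliptic regularity shows that $w''$ is bounded in $H^2$ and that $w$ is bounded in $W^{1,6}$.

**Step 2: $d\to0$ in $H^1$.** Let $v$ satisfy $P_Gv=0$ and $\|v\|_{H^1}=1$, so that $\|v\|\le1/G$. Let $\varphi(s)$ be the value of $\mathcal F$ when $\phi$ is replaced by $\phi+sv$, without normalisation. The function $v$ is orthogonal to all the orbitals, and normalisation changes the energy by $O(s^2)$. Thus

$$\varphi(s)\ge\varphi(0)-\eta_G-Cs^2\qquad(|s|\le1).$$

Let $\rho_s$, $H_s$ and $e_p^s$ correspond to this perturbed state. We have $\varphi'(s)=2f_n\langle v,H_s(\phi+sv)\rangle$, and (2.2) gives

$$|\varphi'(s)-\varphi'(0)|\le C\big(|s|+G^{-1}+\|(e_p^s-e_p)\phi\|\big).$$

Apply the mean value theorem on $[0,t]$ and on $[-t,0]$, with $t=\sqrt{\eta_G}+G^{-1}$. We find

$$|\langle v,\Lambda d\rangle|\le Ct+C\sup_{|s|\le t}\|(e_p^s-e_p)\phi\|. \tag{B.2}$$

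The supremum tends to zero. To see this, fix a small $\beta>0$ and recall that $e_p$ is bounded.

- The $L^2$ norm of $\phi$ on $\{\rho\le\beta\}$ is $O(\beta^{1/2})$.
- On $\{\rho\ge1/\beta\}$ it is $O(\beta^{1/3})$, by the $L^6$ bound on $\phi$.
- On the remaining set, $\phi$ is bounded and $e_p^s-e_p\to0$ in measure. This follows from Lemma 3.1(a) and $\|\rho_s-\rho\|_{W^{1,1}}\le Ct$.

Taking $v$ proportional to $d$ in (B.2) proves that $\|d\|_{H^1}\to0$.

**Step 3: uniform compactness.** Choose a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $1\le R\le G$, let $S_R$ be the Fourier multiplier $\chi((|k|-G)/R)$, and put $S=S_G$. The operator $S$ is bounded on every $L^p$, uniformly in $G$. Since $\phi\in X_G$,

$$Sd=\phi-Sw=S_Rd+(S_R-S)w'+(S_R-S)w''. \tag{B.3}$$

The shell $G<|k|<G+R$ contains $O(G^2R)$ wave vectors. The Cauchy–Schwarz inequality therefore gives

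$$\|S_Rd\|_\infty\le C\sqrt R\,\|d\|_{H^1},\qquad\|(S_R-S)w''\|_\infty\le CG^{-1/2}.$$

For the middle term of (B.3), let $R\le R'\le\min(2R,G)$, and let $\mathfrak m$ be the symbol of $(S_R-S_{R'})\Lambda^{-1}\partial_j$. It is supported in a shell of volume $O(G^2R)$, and $|\nabla^i\mathfrak m|\le CG^{-1}R^{-i}$ for $i\le2$. By the Carlson–Beurling inequality, its kernel satisfies

$$\|\check{\mathfrak m}\|_{L^1(\mathbb R^3)}\le C\|\mathfrak m\|_{L^2(\mathbb R^3)}^{1/4}\|\Delta\mathfrak m\|_{L^2(\mathbb R^3)}^{3/4}\le C/R .$$

Periodisation does not increase this norm. Summing over dyadic values of $R$ gives $\|(S_R-S)w'\|_\infty\le C\|\phi\|_\infty/R$. Altogether,

$$\|\phi-Sw\|_\infty\le C\big(R^{-1}\|\phi\|_\infty+\sqrt R\,\|d\|_{H^1}+G^{-1/2}\big).$$

The functions $Sw$ are bounded in $W^{1,6}$, which embeds compactly in $C^0$. One fixed large $R$ therefore gives $\|\phi\|_\infty\le C$. Letting first $G\to\infty$ and then $R\to\infty$ gives $\|Sd\|_\infty\to0$. Hence the functions $\phi$ are relatively compact in $C^0$.

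**Step 4: part (b).** Bernstein's inequalities give

$$\|\nabla\phi\|_\infty\le CG^{1/2}\|\nabla w\|_6+CG\|Sd\|_\infty=o(G).$$

Since $F\phi$ is now bounded, $w'$ is bounded in $W^{1,8}$. Insert $\nabla\phi=\nabla w+\nabla d$ into the definition of $w''$. This splits $w''$ into a term bounded in $W^{2,6}$ and a term tending to zero in $H^2$. As $W^{2,6}\subset W^{1,8}$ and $d\to0$ in $H^1$, part (b) follows.

**Step 5: positivity.** Let $\Pi$ be the spectral projector of the undiscretised operator $H$ onto its lowest $J$ eigenvalues. By Assumption 2.1 and (3.1),

$$\|(1-\Pi)\phi_n\|\le C\|(H-\epsilon_n)\phi_n\|_{H^{-1}}\longrightarrow0 .$$

The range of $\Pi$ and the span of the orbitals both have dimension $J$. So the normalised nonnegative ground state $\psi$ of $H$ lies within $o(1)$ in $L^2$ of a combination $\sum_nc_n\phi_n$ with $\sum_nc_n^2\le1$.

Harnack's inequality [10, Theorem 8.20] applies to nonnegative weak solutions of uniformly elliptic equations in divergence form with bounded coefficients. Its constant depends only on the coefficient bounds and the domain. Applied to (B.1), it gives $\psi\ge c$. Every uniform limit of the densities is therefore bounded below by a fixed positive constant. By compactness, $\rho\ge c$ for large $G$. This completes part (a).

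**Step 6: part (c).** Suppose that $G\eta_G\to0$, and take $v$ proportional to $S^2d$ in (B.2). Then $v\in X_{2G}$, so $\|v\|_\infty\le C\sqrt G$ and $\|tv\|_\infty\to0$. The densities $\rho_s$ thus stay in a compact subset of $(0,\infty)$.

Part (b) gives $\|v\nabla\phi\|\le C$. By Lemma 3.1(a),

$$\|e_p^s-e_p\|\le C\|\rho_s-\rho\|_{H^1}\le Ct .$$

Now (B.2) yields $\|Sd\|_{H^1}\le Ct$. In the decomposition $\phi=Sw'+Sw''+Sd$ we therefore have

$$\|\nabla^2Sw'\|_\infty\le CG,\qquad\|\nabla^2Sw''\|\le C,\qquad\|\nabla^2Sd\|\le C\big(1+G\sqrt{\eta_G}\big).$$

The first estimate holds because the part of $\nabla^2S\Lambda^{-1}\operatorname{div}$ at frequencies of size $2^i\le2G$ has a kernel of $L^1$ norm $O(2^i)$. Integrating over $Y$ proves part (c). ∎

## References

1. A. Anantharaman and E. Cancès, *Existence of minimizers for Kohn–Sham models in quantum chemistry*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), pp. 2425–2455. The convexity condition is (34) in arXiv:0809.5139.
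2. C. Barat, A. Levitt and M. Torrent, *Preconditioning magnetic systems in Kohn–Sham density functional theory*, arXiv:2606.26693, 2026.
3. S. Baroni, S. de Gironcoli, A. Dal Corso and P. Giannozzi, *Phonons and related crystal properties from density-functional perturbation theory*, Rev. Mod. Phys., 73 (2001), pp. 515–562.
4. E. Cancès, R. Chakir and Y. Maday, *Numerical analysis of the planewave discretization of some orbital-free and Kohn–Sham models*, ESAIM Math. Model. Numer. Anal., 46 (2012), pp. 341–388.
5. E. Cancès, G. Kemlin and A. Levitt, *A priori error analysis of linear and nonlinear periodic Schrödinger equations with analytic potentials*, arXiv:2206.04954, 2022.
6. B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed., Springer, 2008.
7. E. De Giorgi, *Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari*, Mem. Accad. Sci. Torino, 3 (1957), pp. 25–43.
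8. L. Dupaigne, *Stable Solutions of Elliptic Partial Differential Equations*, Chapman & Hall/CRC, 2011.
9. J. Garhammer, F. Hofmann, R. Armiento and S. Kümmel, *On the challenge to improve the density response with unusual gradient approximations*, Eur. Phys. J. B, 91 (2018); arXiv:1806.02545.
10. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
11. B. Helffer and J. Sjöstrand, *Multiple wells in the semi-classical limit I*, Comm. Partial Differential Equations, 9 (1984), pp. 337–408.
12. M. F. Herbst and A. Levitt, *Black-box inhomogeneous preconditioning for self-consistent field iterations in density functional theory*, J. Phys.: Condens. Matter, 33 (2021), 085503.
13. M. F. Herbst and B. Sun, *Efficient Krylov methods for linear response in plane-wave electronic structure calculations*, arXiv:2505.02319, 2025.
14. M. Luskin, *On the computation of crystalline microstructure*, Acta Numer., 5 (1996), pp. 191–257.
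15. J. P. Perdew, K. Burke and M. Ernzerhof, *Generalized gradient approximation made simple*, Phys. Rev. Lett., 77 (1996), pp. 3865–3868.
16. J. P. Perdew and Y. Wang, *Accurate and simple analytic representation of the electron-gas correlation energy*, Phys. Rev. B, 45 (1992), pp. 13244–13249.
17. V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.
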